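# Optimal Learning Rates for Online SGD: Exact Sample Complexity in Single-Index Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Tsiolis, Mousavi-Hosseini and Erdogdu recently studied how learning rates affect the number of samples that online gradient methods need to learn a Gaussian single-index model. Their theorem concerns polynomial update rules with a small constant step size, and is stated up to polylogarithmic factors. We give a formula for the optimal sample complexity, including its leading constant, that covers non-polynomial rules and all step sizes. A deterministic schedule attains it, and no adaptive schedule does better. For polynomial rules, the formula corrects the earlier theorem and reveals a phase with polynomially smaller complexity. We then optimize over all measurable rules, allowing them to use the norm of the input. From random initialization and for generative exponent $k\ge2$, the optimum is $(C_k+o(1))d^{k/2}$ for odd $k$ and $(C_k+o(1))d^{k/2}\log d$ for even $k$, with $C_k$ explicit. Finally, plain SGD with a large learning rate and iterate averaging learns the direction of every non-even polynomial link from $O(d)$ samples, whatever its information exponent.

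## 1 Introduction

Single-index models are a standard setting for studying how gradient methods find a hidden direction in $\mathbb R^d$. With a small step size, online SGD needs about $d^{(p-1)\vee1}$ samples, where $p$ is the *information exponent* of the link [BGJ21]. Updates that are nonlinear in the label can replace $p$ by the *generative exponent* $k\le p$ [DPLB24, LOSW24, ADK+24]. Adding weight perturbation brings the complexity down to $\tilde O(d^{(k/2)\vee1})$ [CWL+25].

Tsiolis, Mousavi-Hosseini and Erdogdu [TME25] describe the passage between the two exponents. They consider a polynomial update oracle with Hermite coefficients $\mu_i(\eta)$, where $\eta$ is an inner learning rate. For a constant step $\gamma$ of order at most $\max_i\mu_id^{-(i/2\vee1)}$, their main theorem gives the recovery time as $\min_i\tilde\Theta(\gamma^{-1}\mu_i^{-1}d^{(i-2)_+/2})$. They list non-constant learning rates, non-polynomial activations and smoothing as future directions.

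A bound of this kind leaves open whether a larger or time-varying step could do better. It also cannot compare rules whose complexities differ by a constant or a logarithm.

### 1.1 Our Contributions

We address the following question:

> *Exactly how many samples does an online update need when its learning rates are chosen as well as possible?*

- In Section 3, we express the optimal sample complexity of a family of oracles as a one-dimensional integral (Theorem 1). The lower bound places no restriction on step sizes and holds even for schedules that know the hidden direction.
- In Sections 4.1 and 4.2, we specialize to the oracles of [TME25]. Their formula needs additional terms and a stronger sign condition. For alternating SGD, the new terms can lower the complexity from $\tilde\Theta(d^2)$ to $\tilde\Theta(d^{3/2})$.
- In Section 4.3, we find the exact complexity of the best oracle from random initialization (Theorem 2). For $k=2,3,4$, it is asymptotic to
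$$\frac{d\log d}{2\lambda_2^2},\qquad \frac{\pi d^{3/2}}{6\lambda_3^2},\qquad \frac{d^2\log d}{24\lambda_4^2},$$
where $\lambda_k$ is the signal strength in Definition 2.
- In Section 4.4, we show that the average of the iterates can succeed long before any single iterate does.

Section 2 sets up the problem, Section 5 outlines the proofs, and Section 6 concludes. The appendices contain the full proofs.

**Notation.** We write $L=\log d$, $\bar m=\sqrt{1-m^2}$ and $P_w=I-ww^\top$. The Hermite polynomials are $\mathrm{He}_j$, with $h_j=\mathrm{He}_j/\sqrt{j!}$ and $u_j(f)=\mathbb E[f(Z)\mathrm{He}_j(Z)]$ for $Z\sim\mathcal N(0,1)$. Positive constants $c,C$ depend only on the parameter $K$ below and on quantities held fixed as $d\to\infty$. The relation $\asymp$ hides constants, and tildes hide polylogarithmic factors. Throughout, $d$ is sufficiently large.

### 1.2 Related Work

**Single-Index Models and Smoothing.** Landscape smoothing was applied to online SGD in [DNGL23]. Statistical query and low-degree lower bounds of order $d^{k/2}$ appear in [DPLB24], together with a matching offline partial-trace estimator. The gradient method of [CWL+25] attains this order up to polylogarithmic factors without knowing the link. The importance of the input norm was identified in [JKMS25]. Our optimal oracle combines the smoothing of [DNGL23] with the label transformation of [DPLB24]. What is new is its exact complexity and the proof that no other oracle improves on it. Iterate averaging was used in [WDL26] for Langevin dynamics on the empirical loss, with rates governed by the information exponent.

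**Learning Rates and Lower Bounds.** The lower bound of [BGJ21] requires a small constant step. Barzilai and Shamir [BS26] prove an $\tilde\Omega(d^{(p-1)\vee1})$ bound for unnormalized SGD with constant steps up to about $d^{-1/2}$. Kovačević et al. [KJW+26] separate full-batch from one-pass training for a truncated quadratic link, and note the difficulty of covering all schedules and batch sizes. Precise $d\log d$ thresholds have been derived for particular algorithms in phase retrieval [AKLS23] and online PCA [Dey26]. The idea of optimizing the oracle and the step size in the limiting equation for the alignment comes from statistical physics [KC92, SR97]. Our integral is what that calculation suggests. We prove it for the discrete process, at vanishing alignments and against arbitrarily large steps.

## 2 Problem Setup

Let $\theta_*\in\mathbb S^{d-1}$, $x\sim\mathcal N(0,I_d)$ and $a=\langle x,\theta_*\rangle$. The law of the label $y$ given $x$ depends only on $a$, through a kernel that does not vary with $d$. The main example is $y=\sigma_*(a)+\xi$, where $\sigma_*$ has polynomial growth and $\xi$ is independent symmetric noise with finite moments of every order.

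**Definition 1 (Information Exponent, [BGJ21]).** The information exponent is $p=\min\{j\ge1:u_j(\sigma_*)\ne0\}$.

**Definition 2 (Generative Exponent, [DPLB24]).** Let $\zeta_j(y)=\mathbb E[h_j(a)\mid y]$ and $\lambda_j=\|\zeta_j\|_2\le1$. The generative exponent is $k=\min\{j\ge1:\lambda_j>0\}$.

For a unit vector $w$ with $\langle w,\theta_*\rangle=m$, write $\theta_*=mw+\bar me$, where $e\perp w$ is a unit vector. Set
$$z=\langle x,w\rangle,\qquad r=\|P_wx\|,\qquad b=\langle x,e\rangle,$$
so that $a=mz+\bar mb$. The law of $(y,z,r,b)$ depends on $w$ only through $m$. We denote it by $\mathbb P_m$. The learner sees $(y,z,r)$ but not $b$.

## 3 Sample Complexity of a Generic Schedule

An *oracle* is a measurable function $\psi(y,z,r)$. With a fresh sample at each step, we run
$$w_{t+1}=\frac{w_t+\gamma_t\psi_t(y_t,z_t,r_t)P_{w_t}x_t}{\|w_t+\gamma_t\psi_t(y_t,z_t,r_t)P_{w_t}x_t\|},\qquad \kappa_t=\langle w_t,\theta_*\rangle.\tag{1}$$
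A *schedule* chooses $\gamma_t\ge0$ and an oracle $\psi_t$ from a family $\Psi$. An *adaptive* schedule may base these choices on earlier samples, independent randomness and $\theta_*$ itself.

The oracles of [TME25] are polynomials in $(y,z)$. Taking $\Psi=\{\psi_\eta\}_\eta$ lets both of their learning rates vary in time. Dependence on $r$ accommodates smoothing. It also captures batch reuse exactly, through $\psi=y\sigma'(z+\eta r^2y\sigma'(z))$.

Define
$$H_\psi(m)=\mathbb E_m[\psi b],\qquad V_\psi(m)=\mathbb E_m[\psi^2],\qquad S(m)=\sup_{\psi\in\Psi}\frac{(H_\psi(m))_+^2}{V_\psi(m)}\le1,$$
where the supremum is over oracles with $0<V_\psi(m)<\infty$. For a positive function $Q$, let
$$\mathcal T_Q(m_0,m_1)=2d\int_{m_0}^{m_1}\frac{m\,\mathrm dm}{(1-m^2)Q(m)}.\tag{2}$$

Fix $K\ge2$. The initial and target alignments may depend on $d$, and satisfy $0<2m_0\le m_1\le1-1/K$. Put $I=[m_0/2,(1+1/K)m_1]$. We call a function $f$ *regular* if it is positive and $\log f(m)$ is $K$-Lipschitz in $\log m$. We enlarge $K$ when needed.

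The first assumption replaces polynomiality by a moment condition.

**Assumption 1.** Every $\psi\in\Psi$ satisfies $\mathbb E_m\psi^8\le K^8$ for $m\in[0,1]$, and $V_\psi\ge K^{-2}$ on $I$.

The second asks that the signal stay positive along the whole path.

**Assumption 2.** On $I$, every $H_\psi$ and $V_\psi$ is regular, and $S\ge d^{-K}$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and write $\mathcal T=\mathcal T_S(m_0,m_1)$.*

*(a) Fix $\epsilon\in(0,1)$ and let $\beta\in(0,1]$. There is a deterministic schedule of length $T\le\frac{1+\epsilon}{\beta(2-\beta)}\mathcal T$ such that, from any $\kappa_0\ge m_0$,*
$$\mathbb P(\kappa_T\ge m_1)\ge1-\frac{C\beta}{\epsilon^2dm_0^2}.$$

*(b) Suppose $m_0\ge L^4/\sqrt d$. For every adaptive schedule and any $\kappa_0\le m_0$,*
$$\mathbb P\big(\kappa_t<m_1\text{ for all }t\le(1-C/L)\mathcal T\big)\ge1-e^{-cL^2}.$$

From $\kappa_0=m_0\ge L^4/\sqrt d$, the optimal sample complexity is therefore $(1+o(1))\mathcal T$.

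From $\kappa_0\asymp d^{-1/2}$, we use (a) with small $\beta$ and (b) with $m_0=L^4/\sqrt d$. By regularity, the two bounds agree up to polylogarithmic factors. The leading constant is also determined when alignments near $d^{-1/2}$ contribute negligibly to (2), as in Theorem 2.

**Remark (The Optimal Schedule).** At alignment $m$, one should choose $\eta$ to maximize $H^2/V$ and take $\gamma=\bar mH/(dmV)$. The alignment need not be observed. The schedule in (a) evaluates these expressions along a precomputed curve.

## 4 Examples

### 4.1 Polynomial Oracles

Let $y=\sigma_*(a)+\xi$. Let $\Psi$ consist of one polynomial $\psi(y,z)$ with bounded degree and coefficients. Following [TME25], put $\mu_i=\mathbb E_0[\psi\,\mathrm{He}_i(a)\mathrm{He}_{i-1}(z)]$. Appendix C.1 shows that
$$H_\psi(m)=\bar m\sum_{i\ge1}\frac{\mu_im^{i-1}}{(i-1)!}.\tag{3}$$
Define $M(m)=\sum_i|\mu_i|m^{i-1}$ and
$$\Lambda=\max_{i\ge1}|\mu_i|d^{-(i-2)_+/2}\ \vee\ \max_{i\ge3}\big(|\mu_1|^{i-2}|\mu_i|\big)^{1/(i-1)}.\tag{4}$$

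**Corollary 1.** *Let $\kappa_0=m_0\asymp d^{-1/2}$ and $m_1\ge1/\mathrm{polylog}\,d$. Suppose Assumption 1 holds, $\max_i|\mu_i|\ge d^{-K}$, and $H_\psi\ge M/K$ on $I$. For $\beta\in(0,1]$, any constant step $0<\gamma\le c\beta\Lambda/d$ reaches $m_1$ within $CL/(\gamma\Lambda)$ iterations with probability at least $1-C\beta$. Every adaptive schedule needs $\tilde\Omega(d/\Lambda^2)$ iterations with probability $1-o(1)$.*

The optimal complexity is thus $\tilde\Theta(d/\Lambda^2)$. The first maximum in (4) gives the formula of [TME25]. The second is new. It arises because $\mu_1$ can carry the alignment to a level at which a higher coefficient takes over.

**Remark (Two Corrections).** Both directions of the main theorem of [TME25], as stated in the October 2025 arXiv version, fail for some oracles satisfying its assumptions.

*Necessity.* Take $\sigma_*=\mathrm{He}_1+\mathrm{He}_3$ and $\psi=y(d^{-1/4}+\mathrm{He}_2(z)/12)$, so that $\mu_1=d^{-1/4}$ and $\mu_3=1$. For $\gamma=d^{-5/4}/\mathrm{polylog}\,d$, that theorem requires $\tilde\Omega(\gamma^{-1}d^{1/4})$ steps. Here $\Lambda=d^{-1/8}$, so $\tilde O(\gamma^{-1}d^{1/8})$ steps suffice.

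*Sufficiency.* Take $\sigma_*=\mathrm{He}_2+\mathrm{He}_3$ and $\psi=y(d^{-1/4}z/2-\mathrm{He}_2(z)/12)$, so that $\mu_2=d^{-1/4}$ and $\mu_3=-1$. The coefficient that dominates at initialization is positive, as their sign assumption requires. However, $H_\psi\le0$ for $m\ge2d^{-1/4}$. Proposition 3 below, with $Q=d^{-K}$ and $K$ arbitrary, shows that with high probability the alignment stays below $4d^{-1/4}$ for any polynomial time.

### 4.2 Alternating SGD

The alternating SGD of [TME25] has the oracle $\psi_\eta=y\sigma'(z)+\eta y^2\sigma(z)\sigma'(z)$, with a polynomial activation $\sigma$.

**Corollary 2.** *Suppose $p\ge3$, $u_p(\sigma_*)u_p(\sigma)>0$ and $u_1(\sigma_*^2)u_0(\sigma\sigma')>0$. Let $0<\eta\le1$. From $\kappa_0\asymp d^{-1/2}$, the optimal number of samples for reaching a small constant alignment is*
$$\tilde\Theta\big(d^{p-1}\wedge d\,\eta^{-2(p-2)/(p-1)}\big).$$
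*A constant step size attains this bound.*

The rate in [TME25] is $d^{p-1}\wedge d\eta^{-2}$. The transition therefore occurs at $\eta=d^{-(p-1)/2}$, earlier by a factor of $\sqrt d$. For $\sigma=\sigma_*=\mathrm{He}_3+\mathrm{He}_4$ and $\eta=d^{-1/2}$, the complexity drops from $\tilde\Theta(d^2)$ to $\tilde\Theta(d^{3/2})$.

### 4.3 The Optimal Oracle

Let $2\le k<\infty$ and $A_k(v)=\mathbb E(v+Z)^{k-1}$. Define
$$T_k=\frac{d^{k/2}}{k\lambda_k^2}\times\begin{cases}\log d,&k=2,\\[2pt] \displaystyle\int_0^\infty\frac{\mathrm dv}{A_k(v)},&k\ge3\text{ odd},\\[8pt] \dfrac{\log d}{2\,(k-1)!!},&k\ge4\text{ even}.\end{cases}$$
For $\ell\in(0,1)$, consider the oracle
$$\psi_\ell=\zeta_k(y)\,G_{k-1,\ell}(z,r),\qquad G_{j,\ell}(z,r)=\mathbb E[h_j(\ell z+\bar\ell b)\mid z,r].\tag{5}$$
Each $G_{j,\ell}$ is an explicit polynomial in $z$ and $r^2$. For example, $\sqrt2\,G_{2,\ell}=\ell^2z^2+\bar\ell^2r^2/(d-1)-1$.

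**Theorem 2.** *Let $w_0$ be uniform on the sphere, and let $d^{-o(1)}\le m_1\le1-1/K$.*

*(a) There is a deterministic schedule of the oracles (5), of length $T\le(1+o(1))T_k$, such that $\mathbb P(\kappa_T\ge m_1\mid\kappa_0>0)\to1$.*

*(b) For every adaptive schedule of arbitrary measurable oracles, with probability at least $1-e^{-cL^2}$, we have $|\kappa_t|<m_1$ for all $t\le(1-o(1))T_k$.*

*(c) If the oracles satisfy Assumption 1 and do not depend on $r$, then with the same probability $\tilde\Omega(d^{k-1})$ steps are needed to reach $m_1$.*

The conditioning in (a) can be removed by running two neurons from $\pm w_0$ on the same samples. By a union bound, (b) holds simultaneously for polynomially many neurons updated by (1).

For noiseless phase retrieval, $\lambda_2=1$ and the threshold is $\frac12d\log d$. For every even $k$, part (b) separates all updates of the form (1) from the offline estimator of [DPLB24] by a factor of $\log d$.

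### 4.4 Online SGD with Averaging

Our lower bounds concern individual iterates. At step sizes of order $d^{-1/2}$, the normalization in (1) transforms the label nonlinearly, and averaging can extract the resulting signal.

**Proposition 1.** *Let $y=\sigma_*(a)+\xi$, where $\sigma_*$ is a polynomial that is not even. Run plain SGD for a ReLU neuron, $\psi=y\mathbf 1\{z>0\}$, with $\gamma=\gamma_0/\sqrt d$. For every sufficiently small fixed $\gamma_0>0$, there is a constant $c_*\ne0$ such that, for any $w_0$ and $T\ge d$,*
$$\mathbb E\Big\|\frac{\sqrt d}{T}\sum_{t<T}w_t-c_*\theta_*\Big\|\le C\big(\sqrt{d/T}+d^{-1/4}\big).$$

Thus $O(d)$ samples recover $\pm\theta_*$ to any fixed accuracy, for every $p$. No batch reuse, change of loss or second learning rate is involved.

## 5 Proof Sketch

For a small step, the expected gain in alignment is approximately $\gamma\bar mH-\frac12\gamma^2dmV$. Maximizing over $\gamma$ and $\psi$ gives the speed $(1-m^2)S(m)/(2dm)$. The integral (2) is the travel time at this speed.

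For the upper bound, we tune the schedule to a deterministic curve that moves slightly more slowly. Just above the curve, the ratio of the alignment to the curve has nonnegative drift. A quadratic penalty then bounds the probability of ever falling behind.

For the lower bound, steps may be large, so the approximation is unavailable. We write each step as a rotation and clip the sine of its angle. This can only increase an upper bound on the gain. The clipped gains obey the speed limit and have exponential moments, which bounds the time needed to cross each short interval.

For Theorem 2, a Hermite expansion shows that $S(m)\approx k\lambda_k^2\,\mathbb E(m^2+Z/\sqrt d)^{k-1}$ when all oracles are allowed. Substituting into (2) gives $T_k$.

## 6 Conclusion

The signal-to-noise ratio $S$ determines the optimal sample complexity of the update (1), including its leading constant. Some questions remain. When (2) is dominated by alignments of order $d^{-1/2}$, our bounds from random initialization match only up to polylogarithmic factors. Attaining the optimal constant uses knowledge of the label distribution. The lower bounds do not cover minibatches, momentum or averaged outputs, and Proposition 1 shows that the last restriction is necessary.

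## A Technical Background

We use the following standard facts.

**Hermite Polynomials.** We have $h_j'=\sqrt j\,h_{j-1}$ and $ah_j(a)=\sqrt j\,h_{j-1}(a)+\sqrt{j+1}\,h_{j+1}(a)$. For unit vectors $\theta,\theta'$,
$$\mathbb E[h_i(\langle x,\theta\rangle)h_j(\langle x,\theta'\rangle)]=\mathbf 1\{i=j\}\langle\theta,\theta'\rangle^j.$$
If $F$ lies in the $j$th Wiener chaos, then $\|zF\|_2\le2\sqrt{j+1}\|F\|_2$. Hypercontractivity gives $\|F\|_q\le(q-1)^{j/2}\|F\|_2$ for $q\ge2$.

**The Sphere.** We have $r^2\sim\chi^2_{d-1}$. The ratio $u=b/r$ has the law of a coordinate $U$ of a uniform point on $\mathbb S^{d-2}$, with density proportional to $(1-u^2)^{(d-4)/2}$. In particular,
$$\mathbb P(|U|>L/\sqrt d)\le2e^{-L^2/3},\qquad \mathbb E(1-|U|)^{-8}\le C.$$
For fixed even $i$, we have $\mathbb EU^i=(1+O(1/d))(i-1)!!\,d^{-i/2}$.

## B Proof of Main Result

### B.1 One-Step Dynamics

Condition on the past and suppose $\kappa_t=m$. Put $s=\gamma_t\psi_t$ and $\alpha=\arctan(sr)$. Then (1) gives
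$$\kappa_{t+1}=\frac{m+\bar msb}{\sqrt{1+s^2r^2}}=m\cos\alpha+\bar mu\sin\alpha.\tag{6}$$
In one-step calculations, expectations and norms are taken under $\mathbb P_m$.

### B.2 Sample Complexity Upper Bound

**Proposition 2.** *Fix a sufficiently small $\epsilon>0$, and let $\beta\in(0,1]$. Let $Q$ be regular on $[m_0/2,m_1]$. Suppose that for each $\ell$ in this interval there is an oracle $\psi_\ell$ with $\sup_{m\in[0,1]}\mathbb E_m\psi_\ell^8\le K^8$ and*
$$H_{\psi_\ell}(m)\ge\sqrt{Q(\ell)},\qquad V_{\psi_\ell}(m)\le1\qquad\text{for }\ell\le m\le(1+\epsilon)\ell.\tag{7}$$
*Put $\gamma_*(\ell)=\bar\ell\sqrt{Q(\ell)}/(d\ell)$. Let $\gamma(\cdot)\le\beta\gamma_*(\cdot)$ be regular, and set $v(\ell)=d\ell\,\gamma(\ell)(\gamma_*(\ell)-\gamma(\ell)/2)$.*

*Then there is a deterministic schedule of pairs $(\gamma(\ell_t),\psi_{\ell_t})$, of length $T\le(1+C\epsilon)\int_{m_0}^{m_1}\mathrm d\ell/v(\ell)$, such that $\mathbb P(\kappa_T<m_1)\le C\beta/(\epsilon^2dm_0^2)$ from any $\kappa_0\ge m_0$.*

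*Proof.* We may assume $\beta/(dm_0^2)\le\epsilon^2$, since otherwise the probability bound is vacuous. For a constant $C_1$ chosen below, define
$$\ell_0=\frac{m_0}{1+\epsilon},\qquad \ell_{t+1}=(1+\delta_t)\ell_t,\qquad \delta_t=(1-C_1\epsilon)\frac{v(\ell_t)}{\ell_t}.$$
Let $T$ be the first index with $\ell_T\ge m_1$. Abbreviate $\ell=\ell_t$ and $\gamma=\gamma(\ell_t)$. Condition (7) forces $Q\le1$, so $\gamma_*\le1/(d\ell)$. Also $\frac12d\ell\gamma\gamma_*\le v\le d\ell\gamma\gamma_*$. Hence
$$\frac{d\gamma^2}{4\beta}\le\delta_t\le\frac\gamma\ell\le\frac{\beta}{d\ell^2}\le4\epsilon^2.\tag{8}$$

*Length.* The function $v$ is regular, so $\int_{\ell_t}^{\ell_{t+1}}1/v\ge1-C\epsilon$ for $t\le T-2$. Thus $T\le1+(1+C\epsilon)\int_{\ell_0}^{m_1}1/v$. Regularity gives $\int_{\ell_0}^{m_0}1/v\le C\epsilon\int_{m_0}^{2m_0}1/v$. The last integral is at least $dm_0^2/\beta\ge\epsilon^{-2}$, which absorbs the additive $1$. This proves the bound on $T$.

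*Drift.* Let $X_t=\kappa_t/\ell_t$, and suppose $1\le X_t\le1+\epsilon$. By (6),
$$\kappa_{t+1}\ge m+\bar msb-\tfrac12s^2r^2(m+|sb|).$$
Hölder's inequality gives $\mathbb E[s^2r^2]\le\gamma^2(d+C\sqrt d)$ and $\mathbb E[|s|^3r^2|b|]\le C\gamma^3d$. Together with (7) and (8), these yield
$$\mathbb E\kappa_{t+1}-m\ge(1-C\epsilon)d\ell\gamma\gamma_*-\tfrac12(1+C\epsilon)d\ell\gamma^2\ge(1-C\epsilon)v(\ell).$$
For large enough $C_1$, this is at least $m\delta_t$. Therefore $\mathbb EX_{t+1}\ge X_t$.

*Fluctuations.* By (6), $X_{t+1}=\rho X_t+Y$, where $0\le1-\rho\le\frac12s^2r^2+\delta_t$, $\rho>0$ and $|Y|\le|sb|/\ell$. Put $W=s^2r^2+2\delta_t+|sb|/\ell$. For every $m\in[0,1]$, (8) gives
$$\mathbb EW^2\le C\Big(\gamma^4d^2+\delta_t^2+\frac{\gamma^2}{\ell^2}\Big)\le\frac{C\gamma^2}{\ell^2}\le\frac{C\beta\delta_t}{d\ell_t^2}.$$
Let $\Phi(X)=(1+\epsilon-X)_+^2$. There are two cases with $X_t\ge1$.

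- If $X_t\le1+\epsilon$, then $|X_{t+1}-X_t|\le W$. Since $\Phi'$ is nonpositive and $2$-Lipschitz, the drift bound gives $\mathbb E\Phi(X_{t+1})\le\Phi(X_t)+\mathbb EW^2$.
- If $X_t>1+\epsilon$, then $X_{t+1}\ge1+\epsilon-W$, and the same inequality holds.

Let $\tau$ be the first time that $X_t<1$. Since $\Phi(X_0)=0$ and $\delta_t/\ell_t^2\le2(\ell_t^{-2}-\ell_{t+1}^{-2})$,
$$\epsilon^2\,\mathbb P(\tau\le T)\le\mathbb E\Phi(X_{T\wedge\tau})\le\frac{C\beta}{dm_0^2}.$$
On $\{\tau>T\}$, we have $\kappa_T\ge\ell_T\ge m_1$. ∎

For $\gamma=\beta\gamma_*$, the integral in Proposition 2 equals $\mathcal T_Q(m_0,m_1)/(\beta(2-\beta))$.

### B.3 Sample Complexity Lower Bound

**Proposition 3.** *Suppose $\Psi$ either satisfies Assumption 1 or consists of all measurable oracles. Let $m_0\ge L^4/\sqrt d$, and let $Q\ge S\vee d^{-K}$ be regular on $[m_0,m_1]$. For every adaptive schedule and $\kappa_0\le m_0$, with probability at least $1-e^{-cL^2}$, we have $\kappa_t<m_1$ for all $t\le(1-C/L)\mathcal T_Q(m_0,m_1)$.*

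*Proof.* *Clipping.* Suppose $\kappa_t=m\in[m_0,m_1]$. Put $\vartheta=L/(m\sqrt d)\le1$ and $\tilde u=u\mathbf 1\{|u|\le L/\sqrt d\}$. Let $\phi$ be the point of $[-\vartheta,\vartheta]$ nearest to $\sin\alpha$. Define
$$D=\bar m\tilde u\phi-\tfrac m2\phi^2,\qquad N=\|\phi\|_2.$$
The concave function $f\mapsto\bar m\tilde uf-\frac m2f^2$ has its maximizer in $[-\vartheta,\vartheta]$, so clipping cannot decrease it. Since $\cos\alpha\le1-\frac12\sin^2\alpha$, (6) gives
$$\kappa_{t+1}-\kappa_t\le D\qquad\text{whenever }u=\tilde u.\tag{9}$$

*Mean.* We claim that
$$\mathbb E[u\phi]\le(1+1/L)\sqrt{Q(m)/d}\;N+\frac{Cm}{L}N^2+e^{-cL^2}.\tag{10}$$
Concentration of $r$ and the bound $\mathbb Er^{-4}\le1$ give $\|\phi/r\|_2\le(1+1/L)N/\sqrt d+e^{-cL^2}$. If all oracles are allowed, then $\phi/r$ is itself an oracle. Hence $\mathbb E[u\phi]=\mathbb E[b\phi/r]\le\sqrt S\,\|\phi/r\|_2$, which proves (10).

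Now suppose Assumption 1 holds. By the Paley–Zygmund inequality, the event $\{|\psi|\ge1/(2K),\ r\ge\sqrt d/2\}$ has probability at least $c$. Since $|\phi|\ge(|sr|\wedge\vartheta)/\sqrt2$, it follows that
$$N^2\ge c\,(\gamma^2d\wedge\vartheta^2).$$
If $\gamma^2d>\vartheta^2$, then $\mathbb E[u\phi]\le C\vartheta/\sqrt d=C(m/L)\vartheta^2\le C(m/L)N^2$.

If $\gamma^2d\le\vartheta^2$, we use $|sr-\phi|\le(sr)^2/\vartheta$. This follows from $|sr-\phi|\le|sr|^3/2$ when $|sr|\le\vartheta$, and from $|sr-\phi|\le|sr|$ otherwise. It gives
$$\|s-\phi/r\|_2\le C\gamma^2\sqrt d/\vartheta\le C(m/L)N^2.$$
Since $\mathbb E[bs]\le\sqrt S\|s\|_2$ and $S\le1$, we get $\mathbb E[b\phi/r]\le\sqrt S\,\|\phi/r\|_2+2\|s-\phi/r\|_2$. This proves (10) in all cases.

*Exponential moment.* Replacing $u$ by $\tilde u$ in (10) costs at most $e^{-cL^2}$. Let $\nu=dm_0/L^3$. From $|D|\le\frac32|\phi|L/\sqrt d$, we obtain $\nu|D|\le1$ and $\nu\mathbb ED^2\le C(m/L)N^2$. Using $e^x\le1+x+x^2$ for $|x|\le1$,
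$$\frac1\nu\log\mathbb Ee^{\nu D}\le(1+1/L)\bar m\sqrt{Q/d}\;N-(1-C/L)\frac m2N^2+e^{-cL^2}\le(1+C_2/L)\,v_*(m),$$
where $v_*(m)=(1-m^2)Q(m)/(2dm)$. The last step maximizes over $N$ and uses $Q\ge d^{-K}$.

Set $E_t=D_t-(1+C_2/L)v_*(\kappa_t)$ if $\kappa_t\in[m_0,m_1]$, and $E_t=0$ otherwise. Then $\mathbb E\exp(\nu\sum_{t=i}^{j-1}E_t)\le1$ for all $i<j$. Note that $\mathcal T_Q\le Cd^{K+1}$. By Markov's inequality and a union bound, with probability at least $1-e^{-cL^2}$,
$$\sum_{t=i}^{j-1}E_t\le\frac{L^2}{\nu}\le\frac{m_0}{L^3},\qquad |u_i|\le\frac L{\sqrt d}\le\frac{m_0}{L^3}\qquad\text{for all }i<j\le\mathcal T_Q.\tag{11}$$

*Crossings.* Work on this event, and suppose $m_1$ is reached by time $\mathcal T_Q$. Partition $[m_0,m_1]$ into intervals $[\ell,\ell']$ with $\ell'/\ell-1\asymp1/L$. For one such interval, let $j$ be the first time that $\kappa_j\ge\ell'$. Let $i-1$ be the last earlier time at which the alignment is at most $\ell$.

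By (6), $\kappa_i\le(\kappa_{i-1})_++|u_{i-1}|\le\ell+m_0/L^3$. Moreover, $\kappa_t\in(\ell,\ell')$ for $i\le t<j$. Hence (9) and (11) give
$$\ell'-\ell-\frac{2m_0}{L^3}\le(j-i)(1+C_2/L)\max_{[\ell,\ell']}v_*.$$
By regularity, $j-i\ge(1-C/L)\int_\ell^{\ell'}1/v_*$. Different intervals use disjoint sets of times. Summing over the partition proves the proposition. ∎

*Proof of Theorem 1.* Part (b) is Proposition 3 with $Q=S$. This function is regular because it is a supremum of uniformly regular functions.

For (a), choose for each $\ell$ an oracle with $H_\psi(\ell)^2/V_\psi(\ell)\ge(1-\epsilon)S(\ell)$. Divide it by $((1+\epsilon)^KV_\psi(\ell))^{1/2}$, a factor that can be absorbed into the step size. Assumption 2 gives (7) with $Q=(1-C\epsilon)S$. Apply Proposition 2 with $\gamma=\beta\gamma_*$, and rescale $\epsilon$. ∎

## C SGD Variants

### C.1 Polynomial Oracles and Alternating SGD

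Write $z=ma+\bar mZ$ and $b=\bar ma-mZ$, with $Z$ independent of $(a,y)$. Gaussian integration by parts gives
$$\mathbb E[\mathrm{He}_j(z)b\mid a,y]=\bar mm^j\big(a\mathrm{He}_j(a)-j\mathrm{He}_{j-1}(a)\big)=\bar mm^j\mathrm{He}_{j+1}(a).$$
Expanding $\psi$ in the polynomials $\mathrm{He}_j(z)$ proves (3).

*Proof of Corollary 1.* The function $M$ is regular, and on $I$ we have $H_\psi\asymp M$ and $V_\psi\asymp1$.

We first minimize $M(m)/m\asymp\max_i|\mu_i|m^{i-2}$ over $[m_0,m_1]$. This maximum is at most $t$ exactly when $|\mu_2|\le t$ and
$$|\mu_1|/t\le m\le(t/|\mu_i|)^{1/(i-2)}\qquad\text{for all }i\ge3.$$
Such an $m\in[m_0,m_1]$ exists exactly when $t$ is at least each of the following: $|\mu_1|/m_1$; $|\mu_i|m_0^{i-2}$ for $i\ge2$; and $(|\mu_1|^{i-2}|\mu_i|)^{1/(i-1)}$ for $i\ge3$. Thus
$$c\Lambda\le\min_{[m_0,m_1]}M(m)/m\le\tilde O(\Lambda).$$

Apply Proposition 2 to a constant multiple of $\psi$, with $Q=cM^2$. Every constant step $\gamma\le c\beta\Lambda/d$ is admissible. It gives $v(\ell)\ge c\gamma\Lambda\ell$, so $T\le CL/(\gamma\Lambda)$.

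For the lower bound, apply Proposition 3 on $[L^4/\sqrt d,m_1]$ with $Q=CM^2$. By regularity, $M(m)/m=\tilde O(\Lambda)$ on some subinterval of the form $[\ell,2\ell]$. This subinterval contributes $\tilde\Omega(d/\Lambda^2)$ to (2). ∎

*Proof of Corollary 2.* Here $\mu_i=u_i(\sigma_*)u_i(\sigma)+\eta\,u_i(\sigma_*^2)u_{i-1}(\sigma\sigma')$. For $m$ below a small constant, the sign assumptions give $H\asymp M\asymp\eta+m^{p-1}$. The function $V_{\psi_\eta}(m)$ is positive and continuous for $(\eta,m)\in[0,1]\times[0,1/2]$, so Assumption 1 holds. Minimizing $M(m)/m$ gives $\Lambda\asymp d^{-(p-2)/2}\vee\eta^{(p-2)/(p-1)}$. Now apply Corollary 1. ∎

### C.2 The Optimal Oracle

For functions of $x$, let $\Pi$ denote conditional expectation given $(z,r)$. This operator averages over the orthogonal maps that fix $w$. Hence $G_{j,m}=\Pi h_j(mz+\bar mb)$ lies in the $j$th chaos, and
$$\Gamma_j(m,\ell):=\mathbb E[G_{j,m}G_{j,\ell}]=\mathbb E(m\ell+\bar m\bar\ell U)^j=\sum_{i\text{ even}}\binom ji(m\ell)^{j-i}(\bar m\bar\ell)^i\,\mathbb EU^i.\tag{12}$$
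Write $\Gamma(m)=\Gamma_{k-1}(m,m)$, $q=m^2+\bar m^2U$ and $\Delta(m)=m^2+d^{-1/2}$. Define
$$Q_k(m)=k\lambda_k^2\,d^{-(k-1)/2}A_k(m^2\sqrt d).$$
For $m\le1-1/K$, (12) shows that $\Gamma$ is regular, that $\Gamma\asymp Q_k$, and that
$$k\lambda_k^2\Gamma=(1+O(m^2+1/d))\,Q_k,\qquad \Gamma\ge c\,m^2\Delta^{k-2}.\tag{13}$$

**Lemma 1.** *After rescaling, the oracles (5) satisfy the hypotheses of Proposition 2 with*
$$Q(\ell)=(1-C\epsilon)\frac{k\lambda_k^2\,\bar\ell^2\,\Gamma(\ell)}{1+C_3\sqrt{\Delta(\ell)}}.$$

*Proof.* Let $G=G_{k-1,\ell}$ and $\ell\le m\le(1+\epsilon)\ell$. The coefficient of $h_j(a)$ in $\mathbb E[\zeta_k(y)\mid a]$ is $\mathbb E[\zeta_k\zeta_j]$. It vanishes for $j<k$ and equals $\lambda_k^2$ for $j=k$. Since $Gb$ has degree $k$ in $x$, no higher coefficient contributes. Integrating by parts in the direction $e$,
$$H_{\psi_\ell}(m)=\lambda_k^2\,\mathbb E[h_k(a)Gb]=\lambda_k^2\sqrt k\,\bar m\,\Gamma_{k-1}(m,\ell).$$
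The term involving $\partial_eG$ vanishes because its degree is less than $k$. Every term of (12) is nonnegative, so $H_{\psi_\ell}(m)\ge(1-C\epsilon)\lambda_k^2\sqrt k\,\bar\ell\,\Gamma(\ell)$.

Next, let $f(a)=\mathbb E[\zeta_k^2\mid a]=\sum_jf_jh_j(a)$, so that $f_0=\lambda_k^2$ and $\|f\|_2\le C$. Then
$$\|\Pi f-\lambda_k^2\|_2^2=\sum_{j\ge1}f_j^2\,\mathbb Eq^j\le C\,\mathbb E|q|\le C\Delta(\ell).$$
By Cauchy–Schwarz and hypercontractivity,
$$V_{\psi_\ell}(m)=\mathbb E[G^2\,\Pi f]\le\lambda_k^2\Gamma(\ell)\big(1+C_3\sqrt{\Delta(\ell)}\big).$$
Divide $\psi_\ell$ by the square root of the right side to obtain (7). The moment condition holds for every $m$, since $\|\psi_\ell\|_8\le\|\zeta_k\|_{16}\|G\|_{16}\le C\sqrt{\Gamma(\ell)}$. ∎

**Lemma 2.** *Let $L^4/\sqrt d\le m\le L^{-2}$. For the family of all oracles, $S(m)\le(1+CL^{-1/2})Q_k(m)$. For oracles that do not depend on $r$, $S(m)\le Cm^{2k-2}$.*

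*Proof.* By Cauchy–Schwarz, $S(m)\le\mathbb E_m[\mathbb E_m[b\mid y,z,r]^2]$. Let $\mathbb P_\perp$ be the law under which $x$ and $y$ are independent with their original marginals. Consider the series
$$R_0=1+\sum_{j\ge k}\zeta_j(y)G_{j,m},\qquad R_1=\sum_{j\ge k}\zeta_j(y)\,\Pi(bh_j(a)).$$

*Convergence.* We have $1-|q|\ge\bar m^2(1-|U|)$ and $\|q\|_{2k}\le C\Delta$. Two applications of Cauchy–Schwarz give
$$\Big(\sum_{j\ge k}\sqrt{j+1}\,\|G_{j,m}\|_2\Big)^2\le C\sum_{j\ge k}(j+1)^3\,\mathbb E|q|^j\le C\,\mathbb E\frac{|q|^k}{(1-|q|)^4}\le C\Delta^k.$$
Since $\bar mb=a-mz$,
$$\bar m\,\Pi(bh_j(a))=\sqrt j\,G_{j-1,m}+\sqrt{j+1}\,G_{j+1,m}-mzG_{j,m}.$$
Both series therefore converge in $L^2(\mathbb P_\perp)$, and in that norm
$$\|R_0-1\|\le C\Delta^{k/2},\qquad \bar m\|R_1\|\le\lambda_k\sqrt{k\Gamma}+C\Delta^{k/2}.\tag{14}$$

*Identification.* Let $f$ be bounded and let $P$ be a polynomial in $x$. Expanding $\mathbb E[P\mid a]$ gives the finite sum
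$$\mathbb E_m[f(y)P(x)]=\sum_j\mathbb E[f\zeta_j]\,\mathbb E[P\,h_j(a)].$$
Take $P=g$ and $P=gb$, where $g$ is a polynomial in $(z,r^2)$. Since $\Pi b=0$, we obtain
$$\mathbb E_m[fg]=\mathbb E_\perp[fgR_0],\qquad \mathbb E_m[fgb]=\mathbb E_\perp[fgR_1].$$
Such polynomials are dense in $L^2(z,r)$, by completeness of the Hermite and Laguerre bases. The identities extend to indicators of rectangles, and hence to all bounded functions of $(y,z,r)$. Thus $R_0$ is the density of $(y,z,r)$ under $\mathbb P_m$ relative to $\mathbb P_\perp$, and $\mathbb E_m[b\mid y,z,r]=R_1/R_0$.

*Conclusion.* Let $B=\{R_0<1-L^{-1/2}\}$. By (14), $\mathbb P_m(B)\le\mathbb P_\perp(B)\le CL\Delta^k$. Use Jensen's inequality on $B$, and split according to whether $|b|\le L$:
$$S(m)\le\frac{\|R_1\|^2}{1-L^{-1/2}}+\mathbb E_m[b^2\mathbf 1_B]\le\frac{\|R_1\|^2}{1-L^{-1/2}}+CL^3\Delta^k+e^{-cL^2}.$$
In the stated range, (13) gives $\Delta^k/\Gamma\le C(m^2+1/(dm^2))\le CL^{-4}$. The first claim now follows from (13) and (14).

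For the second claim, let $\Pi$ condition on $z$ alone. Then $G_{j,m}=m^jh_j(z)$, and the same argument applies with $q=\Delta=m^2$ and $\Gamma=m^{2k-2}$. ∎

*Proof of Theorem 2.* Suppose $m'=d^{-1/2+o(1)}$ and $m''=d^{-o(1)}$, with $m''\to0$. The substitution $v=m^2\sqrt d$ gives
$$\mathcal T_{Q_k}(m',m'')=(1+o(1))\frac{d^{k/2}}{k\lambda_k^2}\int_{d^{-1/2+o(1)}}^{d^{1/2-o(1)}}\frac{\mathrm dv}{A_k(v)}=(1+o(1))T_k.\tag{15}$$
To see the last equality, note that $A_2(v)=v$. For odd $k\ge3$, the function $1/A_k$ is integrable on $(0,\infty)$. For even $k\ge4$, it is integrable at infinity, and $A_k(v)=(k-1)!!\,v+O(v^3)$ near zero.

*Part (a).* It suffices to treat $m_1=1-1/K$. Let $J=L^{1/4}$. Given $\kappa_0>0$, we have $\kappa_0\ge1/(J\sqrt d)$ with probability $1-o(1)$. We apply Proposition 2 twice, using Lemma 1 and $\gamma=\beta\gamma_*$.

First go from $1/(J\sqrt d)$ to $J/\sqrt d$ with $\beta=J^{-3}$. The failure probability is $O(1/(\epsilon^2J))$. The length is $O(J^3d^{k/2}\log J)$ for even $k$, and $O(J^5d^{(k-1)/2})$ for odd $k$. Both are $o(T_k)$.

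Then go from $J/\sqrt d$ to $m_1$ with $\beta=1$. The failure probability is $O(1/(\epsilon^2J^2))$. By (13) and (15), alignments below $1/L$ contribute at most $(1+C\epsilon+o(1))T_k$ to the length. Above $1/L$, we have $Q(\ell)\ge c\ell^{2k-2}$, so the remaining contribution is $O(dL^{2k-4}\log L)=o(T_k)$. Letting $\epsilon\to0$ sufficiently slowly proves (a).

*Part (b).* With probability at least $1-e^{-cL^2}$, we have $|\kappa_0|\le L^4/\sqrt d$. Apply Proposition 3 on $[L^4/\sqrt d,\ m_1\wedge L^{-2}]$ with $Q=(1+CL^{-1/2})Q_k$. Lemma 2 and (15) give the claim for $\kappa_t$. Replacing $\theta_*$ by $-\theta_*$ leaves every $\lambda_j$ unchanged and gives the claim for $-\kappa_t$.

*Part (c).* Apply Proposition 3 on $[L^4/\sqrt d,\ 2L^4/\sqrt d]$ with $Q=Cm^{2k-2}$. ∎

### C.3 Online SGD with Averaging

*Proof of Proposition 1.* The update is $w_{t+1}=w_t\cos\alpha+\hat x\sin\alpha$, where $\hat x=P_{w_t}x_t/r_t$. By symmetry, its conditional mean is $A(\kappa_t)w_t+B(\kappa_t)e_t$, where
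$$A(m)=\mathbb E_m\cos\alpha,\qquad B(m)=\mathbb E_m[u\sin\alpha].$$
Put $\alpha_0=\arctan(\gamma_0\psi)$, $A_0=\mathbb E_0\cos\alpha_0<1$ and $B_0=\mathbb E_0[a\sin\alpha_0]$. We have
$$|\alpha-\alpha_0|\le\tfrac12|\log(r/\sqrt d)|,\qquad \|\sqrt d\,u-a\|_2\le C(|m|+d^{-1/2}).$$
The $\chi^2$-divergence of the law of $(y,a,z)$ under $\mathbb P_m$ from its law under $\mathbb P_0$ is $m^2/(1-m^2)$. These facts give
$$|A(m)-A_0|+|\sqrt d\,B(m)-B_0|\le C(|m|+d^{-1/2})\tag{16}$$
for $|m|\le1/2$. For larger $|m|$, (16) holds because the left side is bounded.

*Decorrelation.* The label has no atoms, so $\mathbb P_m(|\psi|\ge c)\ge1/4$ for every $m$. Hence $\mathbb E_m\cos^2\alpha\le1-c$. For a unit vector $n$ determined by the past, Young's inequality gives
$$\mathbb E[\langle w_{t+1},n\rangle^2\mid\text{past}]\le(1-c)\langle w_t,n\rangle^2+C/d.$$
Let $\Sigma=T^{-1}\sum_{t<T}w_tw_t^\top$. Iterating with $n=\theta_*$, and with $n$ an earlier iterate, gives for $T\ge d$
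$$\frac1T\sum_{t<T}\mathbb E\kappa_t^2\le\frac Cd,\qquad \mathbb E\|\Sigma\|_F^2\le\frac Cd.\tag{17}$$

*Averaging.* Summing the updates yields
$$(1-A_0)\sum_{t<T}w_t=\sum_{t<T}(A(\kappa_t)-A_0)w_t+\sum_{t<T}B(\kappa_t)e_t+\mathcal M_T+w_0-w_T,$$
where $\mathcal M$ is a martingale with $\mathbb E\|\mathcal M_T\|^2\le T$. Multiply this identity by $\sqrt d/T$.

The first term on the right then has norm at most
$$\sqrt d\,\|\Sigma\|_{\mathrm{op}}^{1/2}\Big(\frac1T\sum_{t<T}(A(\kappa_t)-A_0)^2\Big)^{1/2}.$$
By (16) and (17), its expectation is $O(d^{-1/4})$. Since $\|e_t-\theta_*\|\le2|\kappa_t|$, the second term differs from $B_0\theta_*$ by $O(d^{-1/2})$ in expected norm. The remaining terms contribute $O(\sqrt{d/T})$. This proves the bound with $c_*=B_0/(1-A_0)$.

*Nondegeneracy.* As in [LOSW24], we use a high power of the link. For odd $j$,
$$\mathbb E[a\sigma_*(a)^j]=\mathbb E\big[a\big(\sigma_*(a)^j-\sigma_*(-a)^j\big)\mathbf 1\{a>0\}\big].$$
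The odd polynomial $\sigma_*(a)-\sigma_*(-a)$ is nonzero. It is therefore unbounded, with constant sign beyond some $a_0>0$. For odd $j$, we have $X^j-Y^j\ge2((X-Y)/2)^j$ whenever $X\ge Y$. So the contribution of $a>a_0$ grows in absolute value faster than any exponential in $j$. The contribution of $[0,a_0]$ grows at most exponentially.

Hence there is a least odd $j$ with $\mathbb E[a\sigma_*(a)^j]\ne0$. By symmetry of $\xi$, it is also the least odd $j$ with $\mathbb E[ay^j]\ne0$. Every odd Taylor coefficient $c_j$ of $t/\sqrt{1+t^2}$ is nonzero, and the remainder after degree $j$ is $O(|t|^{j+2})$ on all of $\mathbb R$. Therefore
$$B_0=\frac12\,\mathbb E\frac{\gamma_0\,ay}{\sqrt{1+\gamma_0^2y^2}}=\frac{c_j}2\gamma_0^j\,\mathbb E[ay^j]+O(\gamma_0^{j+2}),$$
which is nonzero for all sufficiently small $\gamma_0>0$. ∎
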